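# Limits of Bias Correction for the Convoluted Support Matrix Machine under Growing Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convoluted support matrix machine estimates an intercept and a rank-$r$ matrix of size $p\times q$ jointly at the rate $\eta=\{(p+q)r/n\}^{1/2}$. We ask whether parts of this parameter can be estimated faster under the same assumptions, namely a sub-exponential design and local curvature. Let $p\asymp q$, $\eta\to0$ and $r\to\infty$. Suppose that $n=O(pq)$, that $r\le p^{1-\beta}$ for some $\beta>0$, and that the bandwidth satisfies $h=O(\eta/\log r)$. Then no estimator improves on $\eta$ by more than a factor of order $\log r$ for the intercept alone, for the largest singular value, or in the spectral norm. This covers the recommended bandwidth $h\asymp n^{-1/5}$ when $n\le\min(p,q)^{5/3}$. For larger bandwidths, up to a small constant, we prove the lower bound $\eta^2/(h\log^2r)$ when $nh=o\{\min(p^2/r^2,r^{1/2}p^{3/2})\}$. For the usual Lipschitz kernels and a Hessian bounded on both sides near the target, a bias correction attains this bound for the intercept up to logarithms. The lower bounds require no computational conjecture.

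*Key words and phrases:* Bias correction, convolution-type smoothing, minimax lower bound, moment matching, spectral norm.

## 1. Introduction

The support matrix machine (SMM) of Luo et al. (2015) classifies matrix inputs by combining the hinge loss with a nuclear norm penalty. Chen and Chen (2024) convolved the hinge loss with a kernel, following Fernandes et al. (2021) and Wang et al. (2022). They proved that the intercept and the coefficient matrix are then estimated at the rate $\eta=\{(p+q)r/n\}^{1/2}$ in the Frobenius norm. This is the familiar rate for low-rank problems (Candès and Plan, 2011; Alquier et al., 2019).

Two improvements look plausible. The first concerns the intercept. It is root-$n$ estimable in fixed dimension (Koo et al., 2008), and its bias can be removed in some high-dimensional models (Nakayama et al., 2017). Chen and Chen (2024) also name bias correction as a direction for future work. The second concerns the spectral norm. In trace regression with isotropic design, the spectral error is $\{(p+q)/n\}^{1/2}$ up to logarithms, with no dependence on the rank, once $n\gtrsim r^2(p+q)$ (Xia, 2014; Carpentier and Kim, 2018).

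The standard method cannot rule out a gain of $r^{1/2}$ in either case. Lower bounds for one coefficient usually hide a signal that is too weak to be detected (Cai and Guo, 2017). For matrices, the detection boundary does not depend on the rank (Carpentier and Nickl, 2015), so this method gives bounds that are free of $r$.

This paper makes three contributions. First, for comparable $p$ and $q$, growing rank, $n=O(pq)$ and small bandwidth, we show that both improvements are impossible beyond a factor $\log r$ (Theorem 1). Second, for larger bandwidths and a narrower range of $n$, we show that an error of order $\eta^2/(h\log^2r)$ remains (Theorem 2). Third, for smooth kernels and a locally bounded Hessian, we give a correction that nearly attains the latter bound and needs no structure in the inverse Hessian (Theorem 3).

Our construction lets the signal be detected and hides how much of it the classifier uses. Part of the class mean is a dense decoy. Its effect on the classifier is cancelled by an undetectable dependence among the observations near the margin.

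Several ingredients come from earlier work. Moment-matching priors go back to Lepski et al. (1999), and we use the change of measure of Wu and Yang (2016). Hidden directions with vanishing Hermite coefficients appear in Diakonikolas et al. (2017). Verzelen and Gassiat (2018) showed that an unknown design can obstruct the estimation of signal strength in dense regression. Our correction is a one-step estimator (Zhang and Zhang, 2014). It uses fresh batches as in the golfing scheme of Gross (2011), and clipping as in Fan et al. (2021).

Section 2 describes the model and the construction. Section 3 states the lower bounds, Section 4 gives the correction, and Section 5 lists what remains open. The proofs follow in the Supplementary Material.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\bar M=M/|M|$. Total variation distance is denoted by TV. Positive constants $c$ and $C$ may change from line to line.

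## 2. Convoluted Support Matrix Machine

### 2.1 The estimate and its target

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)\in\{-1,1\}\times\mathbb R^{p\times q}$. Put $Z=(Y,YX)$ and $\theta=(a,A)$, so that the margin is $\langle\theta,Z\rangle$. Let $\zeta$ have a symmetric density $K$. For $h>0$, the convoluted hinge loss is $\mathcal L_h(u)=E(1+h\zeta-u)_+$. Its derivatives are given by
$$\ell(u)\overset{\rm def}=-\mathcal L_h'(u)={\rm pr}(u<1+h\zeta),\qquad \mathcal L_h''(u)=h^{-1}K\{(u-1)/h\}.$$
The target $\theta^*=(a^*,A^*)$ minimizes $R(\theta)=E\mathcal L_h(\langle\theta,Z\rangle)$, whose Hessian is $H(\theta)=E\{\mathcal L_h''(\langle\theta,Z\rangle)Z\otimes Z\}$. The low-rank convoluted SMM is
$$\widehat\theta=\arg\min_\theta\ \frac1n\sum_{i=1}^n\mathcal L_h(\langle\theta,Z_i\rangle)+\lambda\|A\|_*.\tag{2.1}$$

### 2.2 A family with a decoy mean

Let $f$ be the $N(v_0,1)$ density, where $v_0\in(0,1)$ solves $\int_{-\infty}^1vf(v)\,dv=0$. Fix a function $g$ that vanishes outside $[1,2]$, is Lipschitz on $[1,2]$, and satisfies
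$$g(1)=1,\qquad g(2)=0,\qquad \int g(v)\,dv=\int vg(v)\,dv=0.$$
For a small constant $\epsilon>0$, put $f_{-1}=f$ and $f_1=f+\epsilon g$.

Let $E_{11}$ be the first matrix unit and $\mathcal E$ its orthogonal complement. Under a reference law $Q_0$, the label $Y$ is a uniform sign, $V$ has conditional density $f_Y$, and $G$ is an independent standard Gaussian element of $\mathcal E$.

Set $d=\min(p,q)$ and $b=\lfloor(d-1)/2\rfloor$. Let $\mathcal E_1$ and $\mathcal E_2$ be two disjoint $b\times b$ diagonal blocks that avoid the first row and column. Take $M_1\in\mathcal E_1$ and $M_2,D\in\mathcal E_2$ with $D\perp M_2$. Write $M=M_1+M_2$ and $\mu=|M|$. Define $X$ by
$$YX=VE_{11}+1\{V<0\}(M+D)+G,\tag{2.2}$$
where $(Y,V,G)$ has the following density with respect to $Q_0$:
$$1+\gamma\,1\{(Y,V)\in\mathcal W\}\,\psi(\langle\bar M_1,G\rangle)\,{\rm sgn}\langle\bar D,G\rangle.\tag{2.3}$$
Here $\mathcal W$ is a thin window at the margin, and $\psi$ is a bounded function with Gaussian mean zero.

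We will choose $\gamma$ so that $A^*$ is a combination of $E_{11}$ and $M$ alone. The classifier is then of low rank although the decoy $D$ is dense. Its component along $M$ adds Gaussian noise of order $\mu$ to the margin. This noise acts on the jump of $f_1$ and moves the intercept. The data reveal $|M+D|$, but we show that they do not reveal $\mu$.

## 3. Statistical Theory

We fix a bounded kernel with finite variance such that $K\ge c_K$ on $[-c_K,c_K]$ for some $c_K>0$. All five kernels in Chen and Chen (2024) qualify. The quantities $p,q,r,h$ may depend on $n$. Consider two assumptions.

**(A1)** $EX=0$, and ${\rm pr}(|\langle A,X\rangle|>t)\le2\exp(-t/m_0)$ for all $t\ge0$ and $|A|\le1$.

**(A2)** The eigenvalues of $H(\theta)$ lie in $[\kappa,1/\kappa]$ whenever $|\theta-\theta^*|\le\kappa$.

Let $\mathcal P$ be the class of distributions satisfying (A1), (A2) and ${\rm rank}(A^*)\le r$. The constant $m_0$ is fixed and sufficiently large, and $\kappa$ is fixed and sufficiently small.

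Assumption (A1) is that of Chen and Chen (2024), and (A2) is stronger than their curvature assumption. Lower bounds for $\mathcal P$ therefore apply to their class. Their Theorem 1 states that if $\eta\to0$ and $\lambda=c_0\{(p+q)/n\}^{1/2}$ for a large constant $c_0$, then
$$|\widehat a-a^*|^2+|\widehat A-A^*|^2=O_p(\eta^2).\tag{3.1}$$

We call $\varepsilon_n$ a *lower bound* for a functional $\Psi$ if
$$\liminf_{n\to\infty}\ \inf_{\widetilde\Psi}\ \sup_{P\in\mathcal P}\ {\rm pr}_P\{|\widetilde\Psi-\Psi(P)|\ge\varepsilon_n\}\ge\frac12,$$
where the infimum runs over all estimators. Put
$$\rho=\frac{(dr/n)^{1/2}}{\log r}.$$

**Theorem 1.** *Suppose that $r\to\infty$, $dr=o(n)$ and $n=O(d^2)$. Suppose also that $r=O(d^{1-\beta})$ and $h\le C_0\rho$ for constants $\beta,C_0>0$. Then $c\rho$ is a lower bound for each of $a^*$, $A^*_{11}$ and $\|A^*\|$, where $c>0$ depends only on $K$, $\beta$ and $C_0$.*

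**Theorem 2.** *There are $h_0,c>0$, depending only on $K$, with the following property. Suppose that $r\to\infty$, $dr=o(n)$, $\rho\le h\le h_0$ and*
$$nh=o\{\min(d^2/r^2,\ r^{1/2}d^{3/2})\}.$$
*Then $c\rho^2/h$ is a lower bound for each of $a^*$, $A^*_{11}$ and $\|A^*\|$.*

We make three remarks. First, $\|\widetilde A-A^*\|\ge|\widetilde A_{11}-A^*_{11}|$, so both theorems also bound the spectral error of every matrix estimator.

Second, let $p\asymp q$ and take the recommended bandwidth $h=Cn^{-1/5}$. If $r\to\infty$, $dr=o(n)$ and $n\le d^{5/3}$, then Theorem 1 applies with $\beta=1/3$. Together with (3.1), it places the minimax rates for the intercept and the spectral norm between $\eta/\log r$ and $\eta$. In this range, one number is almost as hard to estimate as the whole matrix.

Third, the hard distributions are sub-Gaussian and have bounded class densities for $X_{11}$. Those densities are not uniformly smooth at the margin. The theorems thus show that a substantially faster rate needs assumptions beyond (A1) and (A2).

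## 4. Bias Correction Method

Algorithm 1 estimates $\langle t,\theta^*\rangle$ for a unit vector $t$. The choice $t=(1,0)$ gives an estimate $\widetilde a$ of the intercept. Soft-thresholding a pair $(a,A)$ means soft-thresholding $a$ and the singular values of $A$. The constant $C_*$ depends only on $K$ and $m_0$.

---

**Algorithm 1.** One-step correction by a thresholded Neumann series

1. Compute (2.1) on the first third of the sample and keep the top $r$ singular values. Call the result $\theta_0$.
2. Put $\nu=1-\kappa^2$. Divide the second third into batches of sizes $n_j=\lfloor\kappa^2\nu^jn/3\rfloor$, $0\le j<L$, where $L$ is the first index with $n_L=0$. Set $e_j=\{(p+q+j)/n_j\}^{1/2}$ and $t_0=t$.
3. For $j=0,\dots,L-1$, let $v_j$ be the average over batch $j$ of $\mathcal L_h''(\langle\theta_0,Z_i\rangle)[\langle t_j,Z_i\rangle]Z_i$, where the bracket clips at $\pm|t_j|/e_j$. Obtain $t_{j+1}$ by soft-thresholding $t_j-\kappa v_j$ at the level $C_*e_j|t_j|/h$.
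4. Put $w=\kappa\sum_{j<L}t_j$. Output $\langle t,\theta_0\rangle$ minus the average of $\mathcal L_h'(\langle\theta_0,Z_i\rangle)\langle w,Z_i\rangle$ over the last third.

---

**Theorem 3.** *Suppose in addition that $K$ is Lipschitz with $|K'(u)|\le C/(1+u^2)$ almost everywhere. Let $d\to\infty$, $\eta\to0$ and $h\le1/2$. Along every sequence of distributions in $\mathcal P$,*
$$|\widetilde a-a^*|=O_p\{n^{-1/2}+\eta^2h^{-1}\log(1/h)\}.$$
*There is also an estimator $\widetilde A$ with*
$$\|\widetilde A-A^*\|=O_p\big[\{(p+q)/n\}^{1/2}+\eta^2h^{-1}\log(1/h)\big].$$

The Gaussian, logistic, Laplacian and Epanechnikov kernels satisfy the extra condition. The correction of the intercept needs $O(\log n)$ singular value decompositions. Our construction of $\widetilde A$ takes exponential time.

For $p\asymp q$, Theorems 2 and 3 show that the minimax rate for the intercept is $\eta^2/h$, up to logarithms, throughout the range of Theorem 2. They also locate the sample size needed for a rank-free spectral rate.

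**Corollary 1.** *Let $K$ be as in Theorem 3 and fix $h\le\min(h_0,1/2)$. Suppose that $p\asymp q$, $r\to\infty$, $r\le d^{1/4}$ and $dr=o(n)$. The spectral rate $(d/n)^{1/2}$ is attainable over $\mathcal P$ if $n\ge r^2d$. It is not attainable if $n=o(r^2d/\log^4r)$.*

## 5. Conclusion

For comparable dimensions and in the range of Theorem 1, the convoluted SMM is minimax up to $\log r$ even for its intercept and in the spectral norm. In the range of Theorem 2, the best possible gain for the intercept is a factor $h/\eta$, up to logarithms.

We do not know whether the logarithmic gaps can be closed. Our bounds do not match when $p$ and $q$ have different orders. We also do not know whether the restriction on $nh$ in Theorem 2 is necessary.

# Supplementary Material

## A. The population problem

Assume $|M+D|\le1$. Write $E_0$ for expectation under $Q_0$, and put $\theta^\circ=(0,E_{11})$. Implied constants do not depend on $\epsilon$ or on the dimensions.

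At the parameter $(a,\alpha E_{11}+s\bar M)$, the margin is
$$U=aY+\alpha V+s(\mu1\{V<0\}+N),\qquad N=\langle\bar M,G\rangle.$$
Define $\Phi_\mu(a,\alpha,s)=E_0\mathcal L_h(U)$.

**Lemma 1.** *When $\gamma=0$, uniformly as $h+|\theta-\theta^\circ|\to0$,*
$$\|H(\theta)-f(1){\rm Id}\|\le C\epsilon+o(1).\tag{A.1}$$
*For small $\epsilon$ and $h+\mu$, the function $\Phi_\mu$ has a unique minimizer $(a_\mu,\alpha_\mu,s_\mu)$. As $h+\mu\to0$, it satisfies*
$$|a_\mu|+|\alpha_\mu-1|\le C(\epsilon h+h^2+\mu),\qquad \frac{s_\mu}{\mu}=\frac{{\rm pr}(V<0)}{f(1)}+O(\epsilon)+o(1).\tag{A.2}$$

*Proof.* Write $\theta=(a,\alpha E_{11}+A')$ with $A'\in\mathcal E$. Take a unit vector $(w_0,w_1E_{11}+W)$ with $W\in\mathcal E$. After integrating out $V$, the contribution of $\{V>0\}$ to the quadratic form of $H(\theta)$ is
$$\alpha^{-1}E_0\big[1\{T>0\}f_Y(T)(w_0Y+w_1T+\langle W,G\rangle)^2\big],\qquad T=\frac{1+h\zeta-aY-\langle A',G\rangle}{\alpha}.$$
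The contribution of $\{V<0\}$ has the same form, with $G+M+D$ in place of $G$ and $1\{T<0\}$ in place of $1\{T>0\}$. In both cases $T\to1$ in probability, uniformly. The functions $(1+v^2)f_y(v)$ are bounded, and $\langle W,G\rangle$ has a bounded fourth moment. Since $E_0(w_0Y+w_1+\langle W,G\rangle)^2=1$, we obtain (A.1).

Next define
$$\Gamma_y(x)=\frac12\int_{-\infty}^x(y,v)f_y(v)\,dv\in\mathbb R^2.$$
Then $\Gamma_1(1)+\Gamma_{-1}(1)=0$. The functions $\Gamma_{-1}(x)$ and $\Gamma_1(x)-\frac\epsilon2(x-1)_+(1,1)$ have Lipschitz derivatives.

The term $s\mu1\{V<0\}$ changes the event $\{U<1+h\zeta\}$ only when $V$ lies in an interval of length $|s|\mu/\alpha$. Hence, for $\alpha$ near one,
$$-\nabla_{(a,\alpha)}\Phi_\mu=\sum_{y=\pm1}E\,\Gamma_y\Big(\frac{1+h\zeta-ay-sN}{\alpha}\Big)+O(|s|\mu).\tag{A.3}$$
At $(0,1,0)$ this is $O(\epsilon h+h^2)$, because $E\zeta=0$. At the same point, $\partial_s\Phi_\mu=O(\mu)$. The function $\Phi_\mu$ is convex, and by (A.1) it is strongly convex on a fixed neighborhood of $(0,1,0)$. Its minimizer is therefore unique and lies within $C(\epsilon h+h^2+\mu)$ of that point.

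Finally, Gaussian integration by parts turns $\partial_s\Phi_\mu=0$ into
$$s_\mu E_0\mathcal L_h''(U)=\mu E_0[\ell(U)1\{V<0\}].$$
The expectation on the left is $f(1)+O(\epsilon)+o(1)$ by (A.1). The one on the right tends to ${\rm pr}(V<0)$. ∎

**Lemma 2.** *Fix $\sigma\in(0,1/8]$. For every sufficiently small $\epsilon>0$, there are $h_0,c>0$ such that*
$$\min(a_{\mu'}-a_\mu,\ \alpha_{\mu'}-\alpha_\mu)\ge\frac{c\mu^2}{h+\mu}$$
*whenever $h,\mu\le h_0$ and $1+\sigma/8\le\mu'/\mu\le2$.*

*Proof.* Denote the two minimizers by $(a,\alpha,s)$ and $(a',\alpha',s')$, and put $x=1-a-\alpha$. By (A.2), for small $\epsilon$ and $h_0$,
$$s\asymp s'\asymp\mu,\qquad s'^2-s^2\ge c\sigma\mu^2,\qquad |x|\le c_Kh+Cs.$$
Compare (A.3) for $(\mu',a,\alpha,s')$ with (A.3) for $(\mu,a,\alpha,s)$, where it vanishes. The parts of $\Gamma_y$ with Lipschitz derivative contribute $O(\mu^2)$ to the difference, because $EN=0$. Thus
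$$-\nabla_{(a,\alpha)}\Phi_{\mu'}(a,\alpha,s')=\frac{\epsilon\Delta}{2\alpha}(1,1)+O(\mu^2),\tag{A.4}$$
where
$$\Delta=E(x+h\zeta-s'N)_+-E(x+h\zeta-sN)_+=\int_s^{s'}t\,p_t(x)\,dt$$
and $p_t$ is the density of $h\zeta+tN$.

For $t\ge s$, the interval of radius $(C+1)t$ about $x$ meets $[-c_Kh,c_Kh]$ in length at least $\min(t,2c_Kh)$. Consequently,
$$p_t(x)\ge ct^{-1}{\rm pr}\{|h\zeta-x|\le(C+1)t\}\ge\frac{c}{h+t}.$$
This gives $\Delta\ge c\sigma\mu^2/(h+\mu)$.

The vector $(a'-a,\alpha'-\alpha)$ equals (A.4) multiplied by the inverse of an averaged $2\times2$ Hessian. By (A.1), that Hessian is as close to $f(1){\rm Id}$ as we wish. Each coordinate is therefore at least $c\epsilon\sigma\mu^2/(h+\mu)-C\mu^2$. Decreasing $h_0$ completes the proof. ∎

**Lemma 3.** *Fix an integer $m\ge1$. If $m>1$, assume $h\le C_1\mu$ for a fixed $C_1$. There is $c_1>0$, depending only on $K$, $m$ and $C_1$, such that the following holds for all small $\epsilon$ and $h+\mu$. If*
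$$|M_1|\ge\mu/2,\qquad 0<|D|\le c_1\mu,\tag{A.5}$$
*then $(\gamma,\mathcal W,\psi)$ can be chosen measurably so that:*

*(i) $|\gamma|\le1/2$, $\mathcal W\subset\{V>0\}$ and $Q_0(\mathcal W)\le C(h+\mu)$;*

*(ii) $|\psi|\le1$, and $\psi$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $m$;*

*(iii) the law (2.2)–(2.3) satisfies (A1) and (A2), with $\theta^*=(a_\mu,\alpha_\mu E_{11}+s_\mu\bar M)$.*

*Proof.* Drop the subscript $\mu$. For a small constant $c_2$, put
$$\mathcal W=\{|aY+\alpha V-1|\le c_2(h+s)\}.$$
This set lies in $\{V>0\}$ and has probability of order $h+s$. Let
$$N_1=\langle\bar M_1,G\rangle,\qquad t=|M_1|/\mu,\qquad l=h/s,\qquad x=(aY+\alpha V-1)/s.$$
On $\mathcal W$, we have $E_0\{\ell(U)\mid Y,V,N_1\}=\phi_{l,t,x}(N_1)$, where
$$\phi_{l,t,x}(z)={\rm pr}\{x+tz+(1-t^2)^{1/2}N'<l\zeta\}$$
and $N'$ is an independent standard normal variable.

First suppose that $l$ lies in a bounded interval $[0,C]$. The map $(l,t,x)\mapsto\phi_{l,t,x}$ is continuous into Gaussian $L^1$. For $t\in[1/2,1]$, the function $\phi_{l,t,0}$ is bounded and nonconstant, so it is not a polynomial. The Hahn–Banach theorem gives a $\psi$ satisfying (ii) with $E(\psi\phi_{l,t,0})>0$. By compactness, there are a constant $c>0$ and a finite list of such functions with the following property. For each $(l,t)$, one of them satisfies $E(\psi\phi_{l,t,x})\ge c$ for all $|x|\le c$. We choose the first such function.

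In the remaining case, $m=1$ and $l\ge6/c_K$. Take $\psi=-{\rm sgn}$. For $|x|\le c_Kl/2$,
$$E(\psi\phi_{l,t,x})=\tfrac12{\rm pr}\{|l\zeta-x-(1-t^2)^{1/2}N'|<t|N_1|\}\ge c/l,$$
as is seen by restricting to $|N'|\le1\le|N_1|$.

In both cases, a small $c_2$ gives
$$E_0\{\ell(U)1_{\mathcal W}\psi(N_1)\}\ge c(h+s)\frac{s}{h+s}\ge c\mu.$$
Define $\gamma$ by
$$|D|\,E_0[\ell(U)1\{V<0\}]+\gamma(2/\pi)^{1/2}E_0\{\ell(U)1_{\mathcal W}\psi(N_1)\}=0.\tag{A.6}$$
Then $|\gamma|\le1/2$ if $c_1$ is small.

We now check that the gradient vanishes at the proposed $\theta^*$. Along $\bar D$, this is (A.6). Along any direction orthogonal to $\bar D$, the perturbation in (2.3) contributes nothing, because ${\rm sgn}\langle\bar D,G\rangle$ is centered and independent of the other factors under $Q_0$. The derivatives along the intercept, $E_{11}$ and $\bar M$ are then those of $\Phi_\mu$, and vanish. The remaining derivatives vanish because the corresponding coordinates of $G$ are centered and independent of $U$.

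The density (2.3) lies in $[1/2,3/2]$. Hence (A.1) gives (A2), and convexity shows that $\theta^*$ is the unique minimizer. The same density bound gives uniformly sub-Gaussian tails.

It remains to check that $EX=0$. The law of $(Y,V)$ is unchanged by (2.3), and the choice of $g$ gives $E(YV)=E(Y1\{V<0\})=0$. Also $E(G\mid Y,V)=0$, since the two centered factors in (2.3) depend on different blocks of $G$. ∎

## B. Two priors

Put
$$k=\lfloor(r-1)/2\rfloor,\qquad J=\lceil2\log_2k\rceil,\qquad \delta=\frac1{4J^2},\qquad \mu_*^2=\frac{kb\delta}{n}.$$
Under either lower bound theorem, $k\delta\to\infty$, $\delta\to0$ and $\mu_*\asymp\rho$. We also have $k=o(b)$. For Theorem 2, this follows from $nh\ge n\rho\to\infty$ and $nh=o(d^2/r^2)$.

We construct priors for $(M_1,M_2,D)$ and study the auxiliary observations
$$B_1=n^{1/2}M_1+G^{(1)},\qquad B_2=n^{1/2}(M_2+D)+G^{(2)}.$$
In this section, all matrices denoted by a decorated $G$ are independent $b\times b$ standard Gaussian matrices.

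**Lemma 4.** *There are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments of orders $2,\dots,J$, whose means satisfy $\bar x_0-\bar x_1=\delta/2$ and $\bar x_0\le\delta$.*

*Proof.* For a polynomial $P$ of degree at most $J$, Markov's polynomial inequality gives $\sup_{[0,1]}|P'|\le2J^2\sup_{[0,1]}|P|$. It follows that $|P(0)|\le2\sup_{[\delta,1]}|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\Lambda$ on $[\delta,1]$ of total mass at most two in absolute value, with $\int P\,d\Lambda=P(0)$ for all such $P$.

Let $\pi_0$ and $\pi_1$ be $\frac{\delta}{2x}\Lambda^+(dx)$ and $\frac{\delta}{2x}\Lambda^-(dx)$, each completed by an atom at zero. For $1\le j\le J$, their $j$th moments differ by $\frac\delta2\int x^{j-1}d\Lambda=\frac\delta21\{j=1\}$. Moreover, $\bar x_0=\frac\delta2\Lambda^+([\delta,1])\le\delta$. ∎

**The second block.** Fix $\sigma\in(0,1/8]$. Under prior $i\in\{0,1\}$, draw $x_1,\dots,x_k$ independently from $\pi_i$. Draw independent uniform sign vectors $u_j,v_j\in\{\pm1\}^b$, and set
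$$S=\sum_{j=1}^k(\sigma x_j/b)^{1/2}u_jv_j^\top,\qquad \tau^2=\frac\sigma b\Big(2k\delta-\sum_jx_j\Big)_+.$$
Let $n^{1/2}M_2$ and $n^{1/2}D$ be the projections of $S+\tau G'$ onto the span of $S$ and onto its orthogonal complement. Then ${\rm rank}(M_2)\le k$.

The sum $\sum_jx_j$ has variance at most $k\delta$, so it equals $k\bar x_i+o_p(k\delta)$. Given the $x_j$, the variable $|S|^2$ has mean $\sigma b\sum_jx_j$ and variance at most $2\sigma^2(\sum_jx_j)^2$. Therefore
$$\frac{|M_2|^2}{\mu_*^2}=\frac{\sigma\bar x_i}{\delta}+o_p(1),\qquad \frac{|D|^2}{\mu_*^2}=\sigma\Big(2-\frac{\bar x_i}{\delta}\Big)+o_p(1).\tag{B.1}$$

**Lemma 5.** *The laws of $B_2$ under the two priors are at distance $o(1)$ in TV.*

*Proof.* Let $v=1-\sigma k(1-2\delta)/b\ge1/2$. On the event $\sum_jx_j\le2k\delta$, whose probability tends to one, $B_2$ has the same conditional law as
$$v^{1/2}G_0+\sum_{j=1}^k\Big[(\sigma x_j/b)^{1/2}u_jv_j^\top+\{\sigma(1-x_j)/b\}^{1/2}G_j\Big].$$
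The summands are independent. Replacing them one at a time bounds the TV distance between the two laws of this sum by $k$ times the distance with only one summand present.

After rescaling, that one-summand observation is
$$(1-t)^{1/2}G_0+t^{1/2}u_1v_1^\top,\qquad t=t_0x_1,\qquad t_0=\frac{\sigma}{bv+\sigma}\le\frac1{4b}.$$
Let $L_t$ be its density with respect to the standard Gaussian law. In the orthonormal Hermite basis, its coefficient at the multi-index $\alpha$ is $t^{|\alpha|/2}E\,{\rm He}_\alpha(u_1v_1^\top)$. The matrix $u_1v_1^\top$ is symmetric in law and has identity covariance. Hence all terms of odd degree or of degree two vanish, and
$$L_t=1+\sum_{j\ge2}t^j\chi_j$$
for orthogonal functions $\chi_j$ that do not depend on $t$.

At $t=1/(2b)$, put $t'=t/(1-t^2)$. Mehler's formula and the sub-Gaussian bound for sums of signs give
$$\|L_t\|_2^2=(1-t^2)^{-b^2/2}e^{-tt'b^2}E\exp\{t'\langle u_1,u_2\rangle\langle v_1,v_2\rangle\}\le(1-t'^2b^2)^{-1/2}\le2.$$
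By Lemma 4, the squared $L^2$ distance between the two mixtures is at most
$$\sum_{j>J}t_0^{2j}\|\chi_j\|_2^2\le4^{-J}\|L_{1/(2b)}\|_2^2\le2\cdot4^{-J}.$$
The total TV distance is thus at most $k2^{-J}+o(1)=o(1)$. ∎

**The first block.** Both priors use the same law for $M_1$, independently of the second block. We choose it so that the posterior of its factors is Gaussian. Put $\vartheta=(\delta/b)^{1/2}$. For $F_1,F_2\in\mathbb R^{b\times k}$ and $B\in\mathbb R^{b\times b}$, consider the joint density proportional to
$$1\{\|B\|\le4b^{1/2}\}\exp\Big\{-\tfrac12\big(|F_1|^2+|F_2|^2+|B|^2\big)+\vartheta\langle B,F_1F_2^\top\rangle\Big\}.\tag{B.2}$$
Let $F=F_1F_2^\top$ and $n^{1/2}M_1=\vartheta F$.

Given $B$, the $k$ pairs of columns of $(F_1,F_2)$ are independent centered Gaussian vectors. Their precision matrix is within $\vartheta\|B\|\le4\delta^{1/2}=o(1)$ of the identity. Since $k=o(b)$, all singular values of $F_1$ and $F_2$ are $\{1+o_p(1)\}b^{1/2}$. Thus
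$$\|F\|=\{1+o_p(1)\}b,\qquad |F|=\{1+o_p(1)\}bk^{1/2},\qquad |M_1|=\{1+o_p(1)\}\mu_*.\tag{B.3}$$
Given the factors, $B$ has the law of $B_1$ conditioned on $\|B_1\|\le4b^{1/2}$. This event has probability $1-o(1)$, uniformly over $\|F\|\le2b$. We may therefore replace $B_1$ by $B$ at a cost of $o(1)$ in TV.

## C. The dependence is undetectable

Fix $m$ as in Lemma 3, and put $\bar h=h+\rho$. For a parameter satisfying (A.5) and $\mu_*/2\le\mu\le2\mu_*$, use the density (2.3) supplied by that lemma. For any other parameter, put $\gamma=0$.

Given the parameter, let $\mathcal Z$ consist of $n$ independent draws of $(Y,V,G)$ from this density, independent of $(B_1,B_2)$.

**Lemma 6.** *Suppose that*
$$(n\bar h)^2=o(kb^3),\qquad n\bar h(k/b)^{m+1}=o(1).\tag{C.1}$$
*Under either prior, the law of $(B_1,B_2,\mathcal Z)$ is within $o(1)$ in TV of ${\rm law}(B_1)\otimes{\rm law}(B_2)\otimes Q_0^n$.*

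*Proof.* Replace $B_1$ by $B$ from (B.2). Consider the event
$$\|F\|\le2b,\qquad |F|\ge bk^{1/2}/2,\qquad n^{1/2}|D|\ge\tau b/2>0,\qquad |\langle\bar D,B_2\rangle|\le3\tau b.\tag{C.2}$$
Its probability tends to one. This follows from (B.3), together with $\tau b\to\infty$ in probability, $n^{1/2}|D|=\{1+o_p(1)\}\tau b$ and $\langle\bar D,B_2\rangle=n^{1/2}|D|+O_p(1)$. Setting $\gamma=0$ outside (C.2) costs another $o(1)$ in TV.

Condition on $\mathcal D=(B,B_2,S,\tau)$. Take two independent draws of the parameter from its conditional law, and mark the second with a prime. The chi-squared divergence of the conditional law of $\mathcal Z$ from $Q_0^n$ is
$$E\{(1+\Upsilon)^n\mid\mathcal D\}-1,$$
where $\Upsilon$ is the inner product in $L^2(Q_0)$ of the two perturbations in (2.3).

Put $\omega_1=\langle\bar F,\bar F'\rangle$ and $\omega_2=\langle\bar D,\bar D'\rangle$. The window and the two blocks of $G$ are independent under $Q_0$. Expanding both centered factors in Hermite polynomials and using Lemma 3(i)–(ii) gives
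$$|\Upsilon|\le C\bar h\,|\omega_1|^m|\omega_2|.\tag{C.3}$$
Moreover, $\Upsilon=0$ unless both draws satisfy (C.2). Fix a second draw satisfying (C.2).

Given $\mathcal D$, the matrices $F$ and $D$ are independent. Let $\Pi$ be the projection onto $S^\perp$. Then $n^{1/2}D$ is Gaussian, with mean $\tau^2(1+\tau^2)^{-1}\Pi B_2$ and covariance $\tau^2(1+\tau^2)^{-1}\Pi$. Its inner product with $\bar D'$ has mean at most $3\tau^3b$ in absolute value and standard deviation at most $\tau$. On (C.2), therefore,
$$|\omega_2|\le6\tau^2+2|N|/b\le C(k+|N|)/b,$$
where $N$ is standard normal and independent of $F$.

Next, $\langle F,F'\rangle$ is a quadratic form in a standard Gaussian vector. Its matrix has rank at most $2k^2$ and norm at most $2b$. On (C.2), we have
$$|\omega_1|\le\Omega\overset{\rm def}=\min\Big\{1,\frac{4|\langle F,F'\rangle|}{kb^2}\Big\},$$
and $\Omega$ is stochastically bounded by $8\chi^2_{2k^2}/(kb)$. Hence
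$${\rm pr}(\Omega>t)\le e^{-kbt/64}\qquad\text{for }t\ge64k/b.\tag{C.4}$$

Combining (C.3) with $Ee^{x|N|}\le e^{x+x^2/2}$ yields
$$E(1+\Upsilon)^n\le Ee^{\varphi(\Omega)},\qquad \varphi(t)=C\Big\{\frac{n\bar hk}{b}t^m+\frac{(n\bar h)^2}{b^2}t^{2m}\Big\}.$$
The second condition in (C.1) gives $\varphi(64k/b)=o(1)$. The first gives $\varphi(t)\le kbt/128$ on $[0,1]$ for large $n$. By (C.4),
$$Ee^{\varphi(\Omega)}\le e^{o(1)}+2e^{-k^2/2}=1+o(1).$$
The bound is uniform in $\mathcal D$ and in the second draw. The conditional chi-squared divergence thus tends to zero uniformly. Since $B_1$ and $B_2$ are independent, the lemma follows. ∎

## D. Proofs of Theorems 1 and 2

We first verify (C.1). For Theorem 1, take $m=\lceil2/\beta\rceil$. Then
$$(n\bar h)^2=O(ndr/\log^2r)=o(kb^3),\qquad n\bar h(k/b)^{m+1}=O(d^{2-\beta(m+1)})=o(1).$$
Also $h\le C_1\mu$ for $\mu\ge\mu_*/2$, where $C_1$ depends only on $C_0$. For Theorem 2, take $m=1$. Then $\bar h\le2h$, and (C.1) is the assumed bound on $nh$.

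The constants are chosen in the following order. Take $c_1$ from Lemma 3, then $\sigma\le\min(1/8,c_1^2/3)$, and then $\epsilon$ and $h_0$ small enough for Lemmas 2 and 3.

By (B.1) and (B.3), under prior $i$,
$$\mu^2/\mu_*^2=1+\sigma\bar x_i/\delta+o_p(1).$$
The two centers differ by $\sigma/2$. Thus there are deterministic intervals $I_0,I_1\subset[\mu_*/2,2\mu_*]$ such that $\mu\in I_i$ with probability tending to one under prior $i$, and
$$1+\sigma/8\le\mu'/\mu\le2\qquad\text{for }\mu'\in I_0,\ \mu\in I_1.$$
Condition (A.5) also holds with probability tending to one.

On these events, Lemma 3 gives $A^*=\alpha_\mu E_{11}+s_\mu\bar M$, which has rank at most $1+2k\le r$. The distribution therefore belongs to $\mathcal P$. Since $s_\mu\to0$, we have $a^*=a_\mu$ and $A^*_{11}=\|A^*\|=\alpha_\mu$. By Lemma 2, the values of each functional under the two priors are separated by at least $c\rho^2/(h+\rho)$.

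By Lemmas 5 and 6, the two laws of $(B_1,B_2,\mathcal Z)$ are at distance $o(1)$ in TV. A sample from (2.2) can be generated from these variables without knowing the parameter, as follows.

1. Fill the entries of $\mathcal E$ outside the two blocks with independent standard normal variables. This gives $\widetilde B\sim N\{n^{1/2}(M+D),{\rm Id}\}$.
2. With fresh standard Gaussian elements $G_j'$ of $\mathcal E$, form $n^{-1/2}\widetilde B+G_j'-n^{-1}\sum_lG_l'$ for $j\le n$. These are independent $N(M+D,{\rm Id})$ variables.
3. Use the $j$th of them in place of $G_j$ whenever $V_j<0$.

The result has the required law because $\mathcal W\subset\{V>0\}$. Hence the two mixture laws of the sample are also at distance $o(1)$ in TV.

Any estimator defines a test by comparison with the midpoint of the gap. The two error probabilities of this test sum to at least $1-o(1)$. So for some distribution in $\mathcal P$, the estimator errs by at least half the gap with probability at least $1/2-o(1)$. The gap is at least $c\rho$ in Theorem 1 and at least $c\rho^2/h$ in Theorem 2. ∎

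## E. Proofs of Theorem 3 and Corollary 1

Write $\|(a,A)\|_\vee=\max(|a|,\|A\|)$, with dual norm $\|(a,A)\|_\wedge=|a|+\|A\|_*$. Let $\mathcal N$ consist of $(1,0)$ and all $(0,uv^\top)$, where $u$ and $v$ range over $1/4$-nets of the unit spheres. We may take $|\mathcal N|\le1+9^{p+q}$, and then $\|\theta\|_\vee\le2\max_{t\in\mathcal N}|\langle t,\theta\rangle|$.

Put $\Delta=\theta_0-\theta^*$. Truncation to rank $r$ at most doubles the Frobenius error. Hence (3.1) gives $|\Delta|=O_p(\eta)$ and $\|\Delta\|_\wedge=O_p(r^{1/2}\eta)$. Condition on $\theta_0$ with $|\Delta|\le\kappa/2$, and write $H=H(\theta_0)$. The error of Algorithm 1 is
$$\langle t-Hw,\Delta\rangle+\langle w,H\Delta-\nabla R(\theta_0)\rangle+\text{(a centered average over the last third)}.\tag{E.1}$$

**The first term.** Condition on the batches before batch $j$. If $t_j=0$, there is nothing to prove at this stage. Otherwise, for $t'\in\mathcal N$, consider the variable
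$$h\,\mathcal L_h''(\langle\theta_0,Z\rangle)\,[\langle t_j,Z\rangle]\,\langle t',Z\rangle/|t_j|.$$
By (A1), its $l$th absolute moment is at most $l!\,C^le_j^{-(l-2)}$ for $l\ge2$. Clipping changes its mean by at most $Ce_j$. Bernstein's inequality bounds the deviation of its batch average by $Ce_j$, except with probability $2e^{-6(p+q+j)}$.

Take a union bound over $j$, over $t'$, and over all starting points $t\in\mathcal N$. With probability tending to one,
$$\|v_j-Ht_j\|_\vee\le C_*e_j|t_j|/h$$
holds in all these cases.

Soft-thresholding returns the point of least Euclidean norm in the $\|\cdot\|_\vee$-ball centered at its argument, with radius equal to the threshold. On the event above, this ball contains $({\rm Id}-\kappa H)t_j$. By (A2), we obtain
$$|t_{j+1}|\le\nu|t_j|,\qquad \|({\rm Id}-\kappa H)t_j-t_{j+1}\|_\vee\le2C_*e_j\nu^j/h.$$
In particular, $|w|\le1/\kappa$ and $|t_L|\le C/n$. We also have the identity
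$$t-Hw=t_L+\sum_{j<L}\{({\rm Id}-\kappa H)t_j-t_{j+1}\}.$$
Since $e_j\le C\nu^{-j/2}\{(p+q+j)/n\}^{1/2}$, it gives $\|t-Hw\|_\vee\le Ch^{-1}\{(p+q)/n\}^{1/2}$. The first term in (E.1) is therefore $O_p(\eta^2/h)$, uniformly over $\mathcal N$.

**The second term.** Let $\theta$ lie between $\theta^*$ and $\theta_0$, and put $U=\langle\theta,Z\rangle$. Apply (A2) at $\theta\pm(x,0)$, where $|x|\le\kappa/2$. The lower bound on $K$ near zero gives
$$E\big[1\{|U-1-x|\le c_Kh\}\langle\Delta,Z\rangle^2\big]\le Ch|\Delta|^2.$$
Let $\xi=\{1+(U-1)^2/h^2\}^{-1}$. Cover $[-\kappa/2,\kappa/2]$ by such intervals, and use $\xi\le Ch^2$ when $|U-1|>\kappa/2$. This shows that $E(\xi\langle\Delta,Z\rangle^2)\le Ch|\Delta|^2$.

Now split according to whether $|\langle w,Z\rangle|$ exceeds $C\log(1/h)$. By (A1) and the Cauchy–Schwarz inequality,
$$E\big(\xi\langle\Delta,Z\rangle^2|\langle w,Z\rangle|\big)\le Ch\log(1/h)|\Delta|^2.$$
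The condition on $K'$ bounds $|\mathcal L_h'''(u)|$ by $Ch^{-2}\{1+(u-1)^2/h^2\}^{-1}$ almost everywhere. Since $\nabla R(\theta^*)=0$, Taylor's formula with integral remainder bounds the second term in (E.1) by $Ch^{-1}\log(1/h)|\Delta|^2$.

**The third term.** Given the first two thirds of the sample, this is a centered average of uniformly sub-exponential variables. It is $O_p(n^{-1/2})$ for one $t$. By Bernstein's inequality, it is $O_p[\{(p+q)/n\}^{1/2}]$ uniformly over $\mathcal N$.

Taking $t=(1,0)$ proves the bound for $\widetilde a$. For the matrix, let $\widetilde\Psi(t)$ denote the output of Algorithm 1, and choose $\widetilde\theta$ to minimize $\max_{t\in\mathcal N}|\langle t,\theta\rangle-\widetilde\Psi(t)|$. Then
$$\|\widetilde\theta-\theta^*\|_\vee\le4\max_{t\in\mathcal N}|\widetilde\Psi(t)-\langle t,\theta^*\rangle|,$$
and the matrix part of $\widetilde\theta$ is the required $\widetilde A$. This proves Theorem 3.

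For Corollary 1, if $n\ge r^2d$, then $\eta^2=O\{(d/n)^{1/2}\}$ and Theorem 3 applies. If $n=o(r^2d/\log^4r)$ and $r\le d^{1/4}$, then the conditions of Theorem 2 hold and $\rho^2/(d/n)^{1/2}\to\infty$. ∎
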